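\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\newcommand{\dto}{\overset{d}{\rightarrow}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\newcommand{\init}{\hat\theta_{\mathrm{init}}}
\newcommand{\sage}{\hat\theta_{\mathrm{SAGE}}}
\newcommand{\one}{\mathbf 1}

\title{A short proof of risk reduction for summary-powered prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A predictor trained on one population can be corrected with summary statistics from the population where it will be used. Zhang and Rothenh\"ausler proved that their one-step correction, SAGE, lowers the mean limiting excess risk under random distribution shift, and they found its optimal step-size. Their proof imports a distributional central limit theorem and then derives a convergence rate for each fitted quantity. We give a short, self-contained proof. If the source sample size is replaced by a Poisson variable whose mean is proportional to the total random weight, the counts in the perturbed regions become i.i.d. Sampling noise and distribution shift are then handled together by one application of Lindeberg's theorem. The risk formula follows from an exact expression for the estimation error, in which the fitted matrices need only be consistent. The argument proves the full theorem without third derivatives, Lipschitz conditions, fourth moments, or a lower bound on the weights.
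\end{abstract}

\section{Introduction}\label{sec:intro}

An analyst often holds individual records from a source population but only a table of subgroup means from the target population. For this situation, \citet{sage} introduced SAGE, which moves the source-trained parameter along a Newton direction estimated from the table. Their main result concerns the random shift model of \citet{calibrated}. It identifies a step-size $\gamma^*$ that minimizes the mean limiting excess risk, and it shows that every step-size in $(0,2\gamma^*)$ improves on source-only training.

The difficulty is that the source observations share a random distribution and are therefore dependent. The original proof handles this by citing the distributional central limit theorem (CLT) of \citet{duc}. It then expands the source estimating equation using third derivatives of the loss, proves convergence rates for the fitted regression coefficients and for the Hessian, and assembles these into a linear representation of SAGE \citep[Appendices A.4 and B.1--B.4]{sage}.

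The conclusion suggests a shorter route. Source sampling variance and shift variance enter it only through their sum. Is that sum the variance of a single random variable, to which a classical CLT applies? It is: up to scale, it is the variance of a Poisson count with a random intensity. Our proof is built on this observation.

\paragraph{Contribution.}
The estimator and both theorems below are due to \citet{sage}. What we add is the proof.
\begin{enumerate}
\item \textbf{One limit theorem for both sources of variation.} We couple a source sample mean to a weighted sum of i.i.d.\ counts. The distributional CLT then follows from Lindeberg's theorem and two second-moment bounds. No conditional CLT or truncation of the test function is needed.
\item \textbf{No rates for fitted matrices.} The error of SAGE is exactly a linear combination of three sample means, with consistent matrix coefficients. Slutsky's theorem replaces the higher-order expansions and rate calculations. The three means are asymptotically independent, so the optimal step-size can be read off.
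\item \textbf{Fewer conditions.} We need two continuous derivatives of the loss and at most second moments. We assume no result from the random shift literature.
\end{enumerate}

\paragraph{Paper outline.}
Section~\ref{sec:setting} describes the model and states the two lemmas we use. Section~\ref{sec:related} credits earlier work. Section~\ref{sec:sage} defines SAGE and states the theorems, and Section~\ref{sec:disc} discusses scope. Appendix~\ref{app:main} proves the theorems and Appendix~\ref{app:support} proves the lemmas.

\section{Setting}\label{sec:setting}

An observation $D=(X,y,A)\in\mathcal D$ consists of covariates, an outcome, and subgroup indicators $A_1,\ldots,A_K$. There are $n_s$ observations from a source distribution $P_s$ and $n_t$ from a fixed target distribution $P_t$. For $k\in\{s,t\}$, we write $E_k$ for integration against $P_k$ and $\hat E_k$ for the corresponding sample mean. An unsubscripted $E$ averages over all randomness.

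Let $Z=Z(D)\in\mathbb R^r$ stack the vectors $A_g(1,X^\intercal,y)^\intercal$, after deleting a fixed set of redundant coordinates. The particular form of $Z$ plays no role below. Put $d_t\coloneqq E_t[Z]$ and $\hat d_k\coloneqq\hat E_k[Z]$. The analyst sees the source sample and the summary $\hat d_t$. The aim is to approach the minimizer $\theta_t$ of the target risk $R_t(\theta)\coloneqq E_t[\ell(\theta;D)]$ over $\Theta\subset\mathbb R^p$.

\subsection{Random distribution shift model}\label{sec:model}

For each $m$, the space $\mathcal D$ is divided into measurable regions $I_1,\ldots,I_m$ with $P_t(I_j)=1/m$. For $f\in L^2(P_t)$, write $f_j\coloneqq E_t[f\mid I_j]$ and $\bar f\coloneqq\sum_jf_j\one_{I_j}$, suppressing the dependence on $m$. The partitions are assumed to satisfy
\begin{equation}\label{eq:approx}
E_t[(f-\bar f)^2]\to0\quad\text{as }m\to\infty,\qquad\text{for every }f\in L^2(P_t).
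\end{equation}
Let $W=(W_1,\ldots,W_m)$ have i.i.d.\ positive entries from a fixed law with mean one and finite variance. The source distribution is defined by
\[
\frac{dP_s}{dP_t}=\frac{mW_j}{W_1+\cdots+W_m}\qquad\text{on }I_j.
\]
Given $W$, the source observations are i.i.d.\ from $P_s$. The target observations are i.i.d.\ from $P_t$, independently of the weights and source sample together. As $m\to\infty$, we assume $m/n_k\to c_k\in(0,\infty)$, and we abbreviate
\[
a\coloneqq c_s+\Var(W_1).
\]

The $m$ values of the density are identically distributed and sum to $m$, so each has mean one. Hence
\begin{equation}\label{eq:marginal}
E\big[\hat E_s[h]\big]=E\big[E_s[h]\big]=E_t[h]\qquad\text{for every }h\in L^1(P_t).
\end{equation}
We need two further facts about source averages. Both are proved in Appendix~\ref{app:support}.

\begin{lemma}[Distributional CLT]\label{lem:clt}
If $f:\mathcal D\to\mathbb R^q$ is measurable and $E_t\|f\|^2<\infty$, then
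\[
\sqrt m\,\big(\hat E_s[f]-E_t[f]\big)\dto N\big(0,\,a\Var_t(f)\big).
\]
\end{lemma}

\begin{lemma}[Uniform law of large numbers]\label{lem:ulln}
Let $T\subset\mathbb R^p$ be compact. Let $h(\theta;D)\in\mathbb R$ be measurable in $D$ and continuous in $\theta\in T$, with $E_t[\sup_{\theta\in T}|h(\theta;D)|]<\infty$. Then
\[
\sup_{\theta\in T}\big|\hat E_s[h(\theta;D)]-E_t[h(\theta;D)]\big|\pto0.
\]
\end{lemma}

\section{Related Work}\label{sec:related}

\paragraph{Random distribution shift}
The statement of Lemma~\ref{lem:clt} goes back to \citet{calibrated}, who also noted the unbiasedness in Eqn.~\eqref{eq:marginal} and extended M-estimation theory to this model. \citet{dense} and \citet{duc} treat several populations and derive excess risk formulas. \citet{calibrated} separate the error of a sample mean into a sampling term, here $\hat E_s[f]-E_s[f]$, and a shift term, $E_s[f]-E_t[f]$. \citet{hybrid} obtain the joint limit of the empirical and perturbed means. A proof along this split needs a limit theorem for each term and an argument that joins them, as in two-phase sampling \citep{chenrao}. Our proof does not derive the limit law of either term.

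\paragraph{Poissonization and uniform convergence}
Randomizing the sample size to make counts independent is a classical device for empirical distributions and urn models \citep{kac,karlin,holst}. Returning to a fixed sample size is in the spirit of \citet{anscombe}. We choose the Poisson mean to cancel the normalizing constant of $P_s$, so that the counts stay independent after the weights are averaged out. We are not aware of an earlier use of this choice for the distributional CLT. Our proof of Lemma~\ref{lem:ulln} adapts the approximation by finitely valued functions that underlies the Banach space law of large numbers of \citet{mourier}.

\paragraph{One-step corrections and pooling}
The mean value form of an estimating equation is standard \citep{newey}. The projection of the gradient on $Z$ is already used by \citet{sage}. For estimating a mean under random shift, \citet[Section 3]{hybrid} write their estimator as a source residual plus a pooled prediction, and they interpret the best pooling weight as an inverse variance weight. We arrange the limit of SAGE in the same way.

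\section{Gradient updates as pooling of summaries}\label{sec:sage}

Let $\init$ be a measurable minimizer of $\hat E_s[\ell(\theta;D)]$ over $\Theta$. Define the source Hessian, and the slope in the least-squares regression of the source gradients on $Z$ and an intercept, by
\[
\widehat H_s\coloneqq\hat E_s[\nabla^2\ell(\init;D)],\qquad
\hat\beta\coloneqq\widehat{\Var}_s(Z)^{-1}\,\widehat{\Cov}_s\big(Z,\nabla\ell(\init;D)\big).
\]
All derivatives are in $\theta$. In matrix form, Algorithm~1 of \citet{sage} returns
\begin{equation}\label{eq:sage}
\sage(\gamma)=\init-\gamma\widehat H_s^{-1}\hat\beta^\intercal(\hat d_t-\hat d_s).
\end{equation}
The proof shows that this expression is defined and lies in $\Theta$ with probability tending to one. Any convention may be used on the remaining event.

The population counterparts are $H_t\coloneqq E_t[\nabla^2\ell(\theta_t;D)]$ and
\[
\psi\coloneqq\nabla\ell(\theta_t;D),\qquad V\coloneqq\Var_t(Z),\qquad
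\beta\coloneqq V^{-1}\Cov_t(Z,\psi),\qquad\varepsilon\coloneqq\psi-\beta^\intercal(Z-d_t).
\]
The number $\tau\coloneqq\tr(H_t^{-1}\beta^\intercal V\beta)$ measures how much of the gradient the summaries explain.

\subsection{Every step-size in $(0,2\gamma^*)$ lowers the target risk}

\begin{theorem}[Risk reduction; \citealp{sage}, Theorem 1]\label{thm:risk}
Assume the model of Section~\ref{sec:model} and the conditions of Appendix~\ref{app:conditions}. For each fixed $\gamma\ge0$,
\[
m\big\{R_t(\sage(\gamma))-R_t(\theta_t)\big\}\dto J(\gamma),
\]
where the random variable $J(\gamma)$ has the finite mean
\begin{equation}\label{eq:mean}
E[J(\gamma)]=\frac a2\tr\big\{H_t^{-1}\Var_t(\varepsilon)\big\}+\frac\tau2\big\{a(1-\gamma)^2+c_t\gamma^2\big\}.
\end{equation}
This mean has the unique minimizer
\[
\gamma^*=\frac{a}{a+c_t}=\frac{c_s+\Var(W_1)}{c_s+\Var(W_1)+c_t}\in(0,1),
\]
and $E[J(\gamma)]<E[J(0)]$ if and only if $0<\gamma<2\gamma^*$. Here $J(0)$ is the limit for $\init$.
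\end{theorem}

Appendix~\ref{app:risk} contains the proof. To first order, $-H_t(\sage(\gamma)-\theta_t)$ equals
\[
\hat E_s[\varepsilon]+\beta^\intercal\big\{(1-\gamma)\hat d_s+\gamma\hat d_t-d_t\big\}.
\]
The step-size thus only determines how two independent estimates of $d_t$ are pooled. Their asymptotic covariances are $aV$ and $c_tV$, and $\gamma^*$ is the inverse variance weight.

\subsection{No linear adjustment improves on SAGE at $\gamma^*$}

The same limit gives the companion optimality result in a few lines (Appendix~\ref{app:linear}).

\begin{theorem}[Optimal linear adjustment; \citealp{sage}, Theorem 2]\label{thm:linear}
Under the conditions of Theorem~\ref{thm:risk}, consider the estimators $\hat\theta=\init+B_m(\hat d_t-\hat d_s)$ with $B_m\pto B$ for some deterministic $B\in\mathbb R^{p\times r}$. Write $\Sigma(\hat\theta)$ for the covariance of the limit law of $\sqrt m(\hat\theta-\theta_t)$. This class contains $\sage(\gamma^*)$, and every member satisfies $\Sigma(\hat\theta)\succeq\Sigma(\sage(\gamma^*))$.
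\end{theorem}

\section{Discussion}\label{sec:disc}

The coupling explains why $c_s$ and $\Var(W_1)$ appear only through their sum. To first order, a sample from a randomly reweighted population is itself a random reweighting of $P_t$. Its weights are rescaled counts, which are i.i.d.\ with mean one and variance $a$. Once this is known, the analysis of SAGE is the same as for two independent samples.

As in the original theorem, $E[J(\gamma)]$ is the mean of the limit law; convergence of finite-sample expected risks is not asserted. We do not revisit the results of \citet{sage} on entropy balancing, step-size estimation, or confidence intervals.

\section*{Appendix}
\appendix

\section{Details of main results}\label{app:main}

\subsection{Technical conditions}\label{app:conditions}

The loss is measurable in $D$. The conditions below may fail on a $P_t$-null set, which we discard since $P_s\ll P_t$.
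\begin{enumerate}
\item \textbf{Identification.} The set $\Theta$ is compact, $\ell(\cdot;D)$ is continuous on $\Theta$, and $E_t[\sup_\Theta|\ell|]<\infty$. The risk $R_t$ has a unique minimizer $\theta_t$, which is interior to $\Theta$.
\item \textbf{Local smoothness.} There is a closed ball $\mathcal B\subset\Theta$ of positive radius centered at $\theta_t$ such that $\ell(\cdot;D)$ is twice continuously differentiable on a neighborhood of $\mathcal B$, with $E_t[\sup_{\mathcal B}\|\nabla\ell\|^2]<\infty$ and $E_t[\sup_{\mathcal B}\|\nabla^2\ell\|]<\infty$. Moreover, $H_t\succ0$.
\item \textbf{Informative summaries.} We have $E_t\|Z\|^2<\infty$, $V\succ0$, and $\tau>0$.
\end{enumerate}
These follow, respectively, from Assumptions 2(a)--(b), 2(c)--(e), and 3(a)--(c) in Appendix~A.3 of \citet{sage}. The model in Section~\ref{sec:model} is theirs, with the lower bound on the weights omitted. Theorems~\ref{thm:risk} and~\ref{thm:linear} therefore contain the original statements.

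\subsection{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

\begin{proof}
By dominated convergence, $R_t$ is continuous on $\Theta$, and it is twice continuously differentiable inside $\mathcal B$ with derivatives taken under the expectation. Since $\theta_t$ is an interior minimizer, $E_t[\psi]=0$ and
\begin{equation}\label{eq:taylor}
R_t(\theta_t+u)-R_t(\theta_t)=\tfrac12u^\intercal H_tu+o(\|u\|^2).
\end{equation}

\textbf{(Consistency).}
The definition of $\init$ and Lemma~\ref{lem:ulln} give
\[
0\le R_t(\init)-R_t(\theta_t)\le2\sup_{\theta\in\Theta}\big|\hat E_s[\ell(\theta;D)]-R_t(\theta)\big|\pto0.
\]
As $R_t$ is continuous on a compact set and has a unique minimizer, $\init\pto\theta_t$. Next apply Lemma~\ref{lem:ulln} on $\mathcal B$ to the entries of $Z$, $ZZ^\intercal$, $\nabla\ell$, $\nabla^2\ell$, and $Z\nabla\ell^\intercal$. The last has an integrable envelope by Cauchy--Schwarz. Their target means are continuous in $\theta$, so
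\begin{equation}\label{eq:consistent}
\hat\beta\pto\beta,\qquad\widehat H_s\pto H_t,\qquad
\bar H\coloneqq\int_0^1\hat E_s\big[\nabla^2\ell\big(\theta_t+v(\init-\theta_t);D\big)\big]\,dv\pto H_t.
\end{equation}

\textbf{(Limit law).}
With probability tending to one, $\init$ is interior to $\mathcal B$ and the matrices $\widehat{\Var}_s(Z)$, $\widehat H_s$, and $\bar H$ are invertible. On this event, the first-order condition reads
$0=\hat E_s[\nabla\ell(\init;D)]=\hat E_s[\psi]+\bar H(\init-\theta_t)$.
Substituting $\psi=\varepsilon+\beta^\intercal(Z-d_t)$ and using Eqn.~\eqref{eq:sage}, we obtain the exact identity
\begin{equation}\label{eq:exact}
\sage(\gamma)-\theta_t=-\bar H^{-1}\big\{\hat E_s[\varepsilon]+\beta^\intercal(\hat d_s-d_t)\big\}-\gamma\widehat H_s^{-1}\hat\beta^\intercal(\hat d_t-\hat d_s).
\end{equation}
We have $E_t[\varepsilon]=0$ and $\Cov_t(Z,\varepsilon)=\Cov_t(Z,\psi)-V\beta=0$. Lemma~\ref{lem:clt} for $(\varepsilon,Z)$, together with the ordinary CLT for the independent target sample, gives
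\[
\sqrt m\,\big(\hat E_s[\varepsilon],\ \hat d_s-d_t,\ \hat d_t-d_t\big)\dto(G_\varepsilon,G_s,G_t).
\]
The three limits are independent centered Gaussian vectors with covariances $a\Var_t(\varepsilon)$, $aV$, and $c_tV$. By Eqns.~\eqref{eq:consistent}--\eqref{eq:exact} and Slutsky's theorem,
\begin{equation}\label{eq:limit}
\sqrt m\,\big(\sage(\gamma)-\theta_t\big)\dto-H_t^{-1}U(\gamma),\qquad
U(\gamma)\coloneqq G_\varepsilon+\beta^\intercal\{(1-\gamma)G_s+\gamma G_t\}.
\end{equation}

\textbf{(Optimal step-size).}
By Eqns.~\eqref{eq:taylor} and~\eqref{eq:limit}, the scaled excess risk converges in distribution to $J(\gamma)=\frac12U(\gamma)^\intercal H_t^{-1}U(\gamma)$. Its mean is $\frac12\tr\{H_t^{-1}\Var(U(\gamma))\}$, which equals Eqn.~\eqref{eq:mean} by independence. Hence
\[
E[J(\gamma)]-E[J(0)]=\tfrac12\tau(a+c_t)\,\gamma(\gamma-2\gamma^*).
\]
The remaining claims follow because $\tau$, $a$, and $c_t$ are positive.
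\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\begin{proof}
By Eqn.~\eqref{eq:consistent}, $\sage(\gamma^*)$ belongs to the class, with limit matrix $B^*=-\gamma^*H_t^{-1}\beta^\intercal$. For any member, the argument for Eqn.~\eqref{eq:limit} gives
\[
\sqrt m\,(\hat\theta-\theta_t)\dto-H_t^{-1}U(\gamma^*)+(B-B^*)(G_t-G_s).
\]
The two terms are uncorrelated, since $\Cov(U(\gamma^*),G_t-G_s)=\{\gamma^*c_t-(1-\gamma^*)a\}\beta^\intercal V=0$. Thus $\Sigma(\hat\theta)-\Sigma(\sage(\gamma^*))=(a+c_t)(B-B^*)V(B-B^*)^\intercal\succeq0$.
\end{proof}

\section{Proofs of supporting results}\label{app:support}

\subsection{Distributional CLT}

We use Lindeberg's theorem in the following form \citep[Proposition 2.27]{vdv}. For each $m$, let $Y_{m1},\ldots,Y_{mm}$ be independent and centered. If $\sum_jE[Y_{mj}^2]\to v\in[0,\infty)$ and $\sum_jE[Y_{mj}^2\one\{|Y_{mj}|>\eta\}]\to0$ for every $\eta>0$, then $\sum_jY_{mj}\dto N(0,v)$.

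\begin{proof}[Proof of Lemma~\ref{lem:clt}]
By centering and the Cram\'er--Wold device, we may take $f$ scalar with $E_t[f]=0$. Then $\sum_jf_j=0$ and $m^{-1}\sum_jf_j^2=E_t[\bar f^2]\le E_t[f^2]$. Write $n=n_s$ and $\lambda=1/c_s$, so that $n/m\to\lambda$. Extend the source sample to a sequence $D_1,D_2,\ldots$ that is i.i.d.\ from $P_s$ given $W$, and put $S_k\coloneqq\sum_{i\le k}\bar f(D_i)$.

\textbf{(Independent counts).}
Given $W$, draw $M\sim\operatorname{Poisson}(\lambda\sum_jW_j)$ independently of this sequence. Let $N_j$ count the indices $i\le M$ with $D_i\in I_j$. Since $P_s(I_j)=W_j/\sum_lW_l$, for $z\in[0,1]^m$ we have
\[
E\Big[\prod_jz_j^{N_j}\,\Big|\,W\Big]
=E\bigg[\Big(\frac{\sum_jW_jz_j}{\sum_jW_j}\Big)^M\,\bigg|\,W\bigg]
=\prod_je^{\lambda W_j(z_j-1)}.
\]
The weights are i.i.d., so the expectation over $W$ still factors. Hence $N_1,\ldots,N_m$ are \emph{unconditionally} i.i.d. Their law is that of a $\operatorname{Poisson}(\lambda W_1)$ mixture. It does not depend on $m$, and
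\[
E[N_1]=\lambda,\qquad\Var(N_1)=\lambda+\lambda^2\Var(W_1)=\lambda^2a.
\]

Apply Lindeberg's theorem to $S_M/\sqrt m=\sum_j(N_j-\lambda)f_j/\sqrt m$. Its variance $\lambda^2aE_t[\bar f^2]$ tends to $\lambda^2aE_t[f^2]$ by Eqn.~\eqref{eq:approx}. For $b_m\coloneqq\max_j|f_j|/\sqrt m$, Jensen's inequality gives $b_m^2\le\max_jE_t[f^2\one_{I_j}]$. This tends to zero because $f^2$ is integrable and $P_t(I_j)=1/m$. The Lindeberg sum is at most
$E_t[f^2]\,E[(N_1-\lambda)^2\one\{b_m|N_1-\lambda|>\eta\}]\to0$.
Therefore
\begin{equation}\label{eq:poisson}
S_M/\sqrt m\dto N\big(0,\lambda^2aE_t[f^2]\big).
\end{equation}

\textbf{(Replacing $M$ by $n$).}
Given $(W,M)$, the difference $S_n-S_M$ is, up to sign, a sum of $|M-n|$ i.i.d.\ terms. Thus
\[
E\big[(S_n-S_M)^2\mid W,M\big]\le|M-n|\,E_s[\bar f^2]+(M-n)^2\big(E_s[\bar f]\big)^2.
\]
Here $M-n=\sum_jN_j-n=o_p(m)$ by the law of large numbers, and $E_s[\bar f^2]=O_p(1)$ by Eqn.~\eqref{eq:marginal} and Markov's inequality. Also $E_s[\bar f]=\sum_j(W_j-1)f_j/\sum_jW_j=O_p(m^{-1/2})$, because the numerator is centered with variance $O(m)$ and $\sum_jW_j/m\pto1$. The displayed bound is therefore $o_p(m)$. By Markov's inequality, $P(|S_n-S_M|>\eta\sqrt m\mid W,M)\pto0$ for each $\eta>0$. Bounded convergence gives $S_n-S_M=o_p(\sqrt m)$.

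\textbf{(Replacing $\bar f$ by $f$).}
The density $dP_s/dP_t$ is constant on each region, so $E_s[f-\bar f]=0$. Conditional independence and Eqns.~\eqref{eq:marginal} and~\eqref{eq:approx} give
\[
E\Big[\Big(\sum_{i\le n}f(D_i)-S_n\Big)^2\Big]=nE_t[(f-\bar f)^2]=o(m).
\]
The two replacements show that $\sqrt m\,\hat E_s[f]=(m/n)\,S_M/\sqrt m+o_p(1)$. Since $m/n\to1/\lambda$, Eqn.~\eqref{eq:poisson} completes the proof.
\end{proof}

\subsection{Uniform law of large numbers}

\begin{proof}[Proof of Lemma~\ref{lem:ulln}]
Let $\|\cdot\|_\infty$ be the supremum norm on $C(T)$, and choose a dense sequence $g_1=0,g_2,\ldots$ in $C(T)$. Partition $\mathcal D$ into sets $C_1,\ldots,C_k$ according to which of $g_1,\ldots,g_k$ is nearest to $h(\cdot;D)$, giving ties to the smallest index. These sets are measurable, since the norm can be computed on a countable dense subset of $T$. Put $h_k\coloneqq\sum_{l\le k}g_l\one_{C_l}$. By the triangle inequality and Eqn.~\eqref{eq:marginal},
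\[
E\big\|\hat E_s[h]-E_t[h]\big\|_\infty\le2E_t\|h-h_k\|_\infty+\sum_{l\le k}\|g_l\|_\infty\,E\big|\hat E_s[\one_{C_l}]-P_t(C_l)\big|.
\]
For fixed $k$, the sum tends to zero as $m\to\infty$, by Lemma~\ref{lem:clt} and bounded convergence. The first term does not depend on $m$. It tends to zero as $k\to\infty$ by dominated convergence, because $\|h-h_k\|_\infty$ decreases to zero for each $D$ and is at most $\|h\|_\infty$.
\end{proof}

\end{document}
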